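# Logarithmic Regret on Almost Every Feature Subset by Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an online learner that competes with almost all subsets of $k$ out of $d$ features at once. For strongly convex losses of the prediction, such as the square loss, its regret is polynomial in $k$ and polylogarithmic in the dimension, the horizon and the size of the comparator. The feature sequence is arbitrary: there is no spectral decay, restricted eigenvalue or stochastic assumption. Time per round and memory are nearly linear in $d$. The exceptional subsets depend on the features alone, so the losses may be chosen with knowledge of the comparator. The algorithm combines a rescaled Frequent Directions sketch with a randomized rule for deciding which features the sketch should favor.

## 1 Introduction

Second order online methods such as Online Newton Step [11] have logarithmic regret and are barely affected by ill-conditioning. They pay a factor $d$ in regret and $d^2$ in time. Luo, Agarwal, Cesa-Bianchi and Langford [15] reduced both costs by sketching, at the price of a regret term that depends on the spectrum outside the sketch. Their experiments also suggest that the features should be rescaled before they are sketched.

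In many high-dimensional problems the spectrum does not decay, but only $k\ll d$ features matter. A Newton method run on those features would have regret about $k\ln T$, however collinear they were. Aggregating all $\binom dk$ such methods retains this guarantee up to logarithms, but takes exponential time. Efficient $\ell_1$ methods have regret about $\|\mathbf w\|_1\sqrt{T\ln d}$, which loses both advantages of second order learning. So we ask: *can a small sketch deliver logarithmic regret on exponentially many feature subsets at once?* We prove that it can, for all but a $\delta$ fraction of the subsets. There are three contributions.

**1. Polylogarithmic regret on arbitrary features (Sections 2 and 5).** The regret is $\mathrm{poly}(k,1/\delta,\ln(dT\kappa))$, where $\kappa$ bounds the comparator's coefficients. Time per round and memory are $d$ times such a polynomial. To our knowledge, no earlier polynomial-time algorithm has such a guarantee.

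**2. A sketch that rescales the features (Section 3).** Our variant of Frequent Directions takes a weight for each feature. It keeps the weighted *correlation* matrix of the off-sketch data bounded, for every input spectrum.

**3. Learning the weights through noise (Section 4).** The weights must adapt to the losses, and hence to the comparator. This destroys the independence that makes a typical subset well behaved. We control the dependence by adding Gaussian noise and random decoy features to the signal from which the weights are learned.

**Related work.** Gerchinovitz [9] proves logarithmic sparsity regret bounds for all supports, using exponential weights with no known polynomial-time implementation. In the batch setting, finding a good sparse predictor for a worst-case support is hard under standard assumptions [21]. Efficient Newton variants [15, 20] have regret at least linear in $d$ in the worst case, or depend on a spectral tail. The works [8, 12] study a different problem, in which only a few features are observed per round.

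The closest result is by Chandrasekaran, Meka and Stavropoulos [2], from whom we take the model of an arbitrary design with a random support and arbitrary coefficients. It follows earlier work on preconditioning the Lasso [13]. Their algorithm sees the whole design in advance, assumes a linear model with independent noise, and has mean squared error of order $T^{-1/2}$. Ours is online, allows adversarial losses, and has average regret of order $T^{-1}$ up to logarithms. Their dependence on $k$, $\delta$ and the conditioning is better than ours.

Several of our tools are borrowed. The sketch builds on Frequent Directions [10]. Its rescaling resembles Tyler's estimator [18] and is computed by a contraction, as for Lewis weights [3]. The weight updates are a form of stochastic localization [5, 6], whose link to mean-field approximation appears in [7]. The decoy argument adapts the second moment proof [17] of the spread lemma [1], and Lemma 4 uses Rényi composition of Gaussian mechanisms [16]. The learner uses surrogate losses as in [19], coordinate-wise potentials related to [14], and clipping as in [4].

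**Notation.** Bold letters denote vectors, and $\mathbf e_j$ is a standard basis vector. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the semidefinite order. The matrix $A\oplus0$ is $A$ with a zero row and column appended. Running times count real arithmetic operations, elementary functions and Gaussian samples, with $\mathrm{poly}(m)$ operations for an $m\times m$ eigendecomposition.

## 2 Setup and Main Result

We use the protocol of [15]. In round $t=1,\dots,T$ the learner sees $\mathbf x_t\in[-1,1]^d$, predicts $\hat y_t\in[-C,C]$, and receives a differentiable loss $\ell_t$. The regret against $\mathbf w$ is
$$R_T(\mathbf w)=\sum_{t=1}^T\ell_t(\hat y_t)-\sum_{t=1}^T\ell_t(\mathbf w^\top\mathbf x_t).$$
The matrix $X$ with rows $\mathbf x_t^\top$ is fixed in advance and revealed one row at a time. The loss $\ell_t$ may depend on all predictions so far, including $\hat y_t$.

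**Assumption 1 (Lipschitz).** $|\ell_t'|\le L$ on $[-C,C]$.

**Assumption 2 (Curvature).** $\ell_t$ is $\sigma$-strongly convex on $[-C,C]$, with $\sigma>0$.

Both assumptions concern the scalar prediction only. They cover the square and logistic losses with bounded labels. For a support $B\subseteq[d]$ and $\kappa\ge1$, the comparators are
$$\mathcal K_B=\{\mathbf w:\ \mathrm{supp}(\mathbf w)\subseteq B,\ \ \|\mathbf w\|_\infty\le C\kappa,\ \ |\mathbf w^\top\mathbf x_t|\le C\text{ for all }t\}.$$

We allow supports that are far from uniform. For $\chi\ge 1$, call a random $k$-tuple of distinct indices *$\chi$-spread* if, for every $b$, any $b$ of its positions take any prescribed values with probability at most $(\chi/d)^b$. A uniformly random tuple is $e$-spread, since $d(d-1)\cdots(d-b+1)\ge(d/e)^b$.

**Theorem 1.** *Fix $k\le d$, $\chi\ge1$ and $\delta,\delta'\in(0,1)$, and let $\Lambda=\ln(3dT\kappa\chi/\delta)$. For every $X$ there is a family $\mathcal G$ of $k$-subsets of $[d]$, determined by $X$ and the parameters $k,\kappa,\chi,\delta$, with the following properties.*

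1. *Every $\chi$-spread random support belongs to $\mathcal G$ with probability at least $1-\delta$. In particular, for $\chi=e$ the family contains a $1-\delta$ fraction of all $k$-subsets.*
2. *Under Assumptions 1 and 2, with probability at least $1-\delta'$, Algorithm 3 satisfies*
$$\max_{B\in\mathcal G}\ \sup_{\mathbf w\in\mathcal K_B}R_T(\mathbf w)=O\!\left(\frac{L^2}{\sigma}\Big(\frac{\chi^4k^{12}\Lambda^{14}}{\delta^5}+\ln\frac1{\delta'}\Big)\right).$$

*The algorithm's memory and worst-case time per round are $d\cdot\mathrm{poly}(k,\chi,\Lambda,1/\delta,\ln(1/\delta'))$.*

The theorem covers every coefficient vector on a good support, including those that extract a tiny difference between nearly collinear features. The algorithm needs to know neither $\mathcal G$ nor the distribution of the support.

Some dependence on $\kappa$ is unavoidable, even for $d=k=2$. Let $\theta$ be uniform on $[0,1]$, and let $\theta_t$ be the $t$-th query of a binary search for $\theta$. Take $\mathbf x_t=2^{t-T}(1,-\theta_t)$ with label $\mathrm{sgn}(\theta-\theta_t)$. Any learner has expected square loss at least $1$ per round. The comparator $2^T(\theta,1)$ has predictions in $[-1,1]$ and expected loss $1/3$.

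The theorem does not reach the linear dependence on $k$ that is possible in exponential time. Its exponents are large and unoptimized, and we make no claim of practicality. Assumption 2 is also stronger than the curvature condition of [15].

From now on $C=L=1$. This is achieved by replacing $\ell_t(z)$ with $\ell_t(Cz)/(CL)$, and it forces $\sigma\le1$. We set $\epsilon=1/(\kappa^2T)$.

## 3 Sketching with Rescaled Features

The sketch takes $\mu\ge1$ and weights $\omega_j>0$ with $\sum_j\omega_j\le\mu$. It runs Frequent Directions in the diagonal metric $P=\mathrm{diag}(\omega_j/D_j)$, where $D_j$ tracks the energy of feature $j$ that the sketch leaves unexplained. We write $H(A)=(I+APA^\top)^{-1}$, always with the current $P$. Let $\Lambda_0=\ln(e+T/\epsilon)$ and $m=\lceil16\mu\Lambda_0\rceil$.

> **Algorithm 1: Rescaled Frequent Directions**
>
> **SketchInit$(\omega)$.** Set $S=0_{m\times d}$, $E=0_{d\times d}$ and $D_j=\epsilon$. Only the diagonal of $E$ is stored.
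>
> **SketchUpdate$(\mathbf x)$.**
> 1. Set $H^{\rm old}=H(S)$. Append the row $\mathbf x^\top$ to $S$ to obtain $\bar S$.
> 2. Repeat $\lceil\Lambda_0\ln\Lambda_0\rceil$ times: compute the diagonal of $\bar G=E+\bar S^\top H(\bar S)\bar S$, then for all $j$ set $D_j\leftarrow\max\{D_j,\ \epsilon(1+\bar G_{jj}/\epsilon)^{1-1/\Lambda_0}\}$.
> 3. Set $\bar H=H(\bar S)$, $\mathbf r=\bar S^\top\bar H\mathbf e_{m+1}$, and $(\mathbf b,\tau)=(I-\bar H)\mathbf e_{m+1}\in\mathbb R^m\times\mathbb R$.
> 4. Compute the eigenvalues $\lambda_1\ge\dots\ge\lambda_{m+1}=\rho$ and orthonormal eigenvectors $\mathbf v_i$ of $\bar SP\bar S^\top$. Let $\Gamma$ have rows $\sqrt{1-\rho/\lambda_i}\,\mathbf v_i^\top$ for $i\le m$, with a zero row if $\lambda_i=0$.
> 5. Set $S\leftarrow\Gamma\bar S$, and then $E\leftarrow E+\bar S^\top\bar S-S^\top S$.
> 6. Set $W=I-\Gamma^\top(I-H(S))\Gamma-(H^{\rm old}\oplus0)$ and $Y=W^{1/2}\bar S$.

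A subscript $t$ refers to the $t$-th update. The *off-sketch covariance* is $G_t=E_t+S_t^\top H(S_t)S_t$.

The same row operations can be applied to any scalar stream $\mathbf y$. Starting from $\mathbf u_0[\mathbf y]=\mathbf 0$, define
$$\mathbf u_t[\mathbf y]=\Gamma_t\,(\mathbf u_{t-1}[\mathbf y],y_t),\qquad \mathbf o_t[\mathbf y]=W_t^{1/2}\,(\mathbf u_{t-1}[\mathbf y],y_t).$$
These maps are linear, with $\mathbf u_t[X\mathbf w]=S_t\mathbf w$ and $\mathbf o_t[X\mathbf w]=Y_t\mathbf w$.

**Lemma 1.** *In any run of at most $T$ updates, $W_t\succeq0$ and the following hold.*

- *(a) $\mathbf x_t=S_{t-1}^\top\mathbf b_t+\tau_t\mathbf x_t+\mathbf r_t$, with $\|\mathbf b_t\|^2\le\tau_t$ and $\mathbf r_t\mathbf r_t^\top\preceq Y_t^\top Y_t=G_t-G_{t-1}$. Also $\|\Gamma_t\|\le1$.*
- *(b) $\sum_t\|\mathbf o_t[\mathbf y]\|^2\le\sum_ty_t^2$ for every stream $\mathbf y$.*
- *(c) $G_t\preceq2\,\mathrm{diag}\big((\epsilon+(G_t)_{jj})/\omega_j\big)$.*
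- *(d) $\sum_t\tau_t=O(\mu\ln(e+\mu T/\epsilon))$.*

Parts (a) and (d) make the sketched component cheap to learn. Learning the remainder coordinate by coordinate costs about $\sum_j|w_j|\sqrt{(G_T)_{jj}}$. We therefore need weights that keep each term of this sum small.

## 4 Learning the Weights through Noise

We use the following parameters, where $c_0$ is a sufficiently large absolute constant:
$$K=c_0\Lambda,\qquad \bar K=K+4,\qquad \beta=\frac1{2k\sqrt{K+1}},\qquad c_{\min}=\frac1{2k\sqrt T}.$$
The grid $\mathcal C$ consists of $0$ and all numbers $\pm c_{\min}(1+\beta)^i$ in $[-\kappa,\kappa]$, for integers $i\ge0$. Its size is $Q=O(k\sqrt K\Lambda)$. An *atom* is a pair $a=(j,c)\in\mathcal A=[d]\times\mathcal C$, and its stream is $\mathbf y^a=cX\mathbf e_j$. Set
$$n=\lceil\chi k^2Q\rceil,\qquad \delta_0=\frac{\delta}{200},\qquad \mu=42\bar K^3\Big(\frac{8n}{\delta_0}\Big)^2,\qquad N=\Big\lceil\frac{4\mu\bar K}{\delta_0}\Big\rceil.$$
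Then $\Xi:=N\mu\Lambda=O(\chi^4k^{12}\Lambda^{14}/\delta^5)$.

The tracker below receives a stream that is meant to be a sum of atoms. It updates the mass of each atom as if that atom were the only signal present. Whenever the masses have moved slightly, it restarts the sketch with new weights.

Each round is observed in small *steps*, with gains $\alpha_1^2=\epsilon/\mu$ and $\alpha_{i+1}^2=(\alpha_1^2+\dots+\alpha_i^2)/(\mu K)$. The last gain is reduced so that $\sum_i\alpha_i^2=1$. There are $O(\mu K\Lambda)$ steps per round.

> **Algorithm 2: Tracker, with input stream $\mathbf y$**
>
> Each atom has a mass $v(a)$, initially $1/|\mathcal A|$, and an energy $V(a)$, initially $0$. It is *active* while $V(a)\le K$. Let $v^+(a)=v(a)$ for active atoms and $v^+(a)=0$ for the others.
>
> **At the start of a phase,** set $\nu=v^+$ and call SketchInit with $\omega_j=\frac\mu2\sum_c\nu(j,c)$.
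>
> **In round $t$,** call SketchUpdate$(\mathbf x_t)$. After receiving $y_t$, do the following for each gain $\alpha_i$.
> 1. Observe $\mathbf z=\alpha_i\mathbf o_t[\mathbf y]+\boldsymbol\xi$, with fresh noise $\boldsymbol\xi\sim\mathcal N(\mathbf 0,I_{m+1})$.
> 2. For each active $a=(j,c)$, let $\mathbf s(a)=\alpha_icY_t\mathbf e_j$. Set $v(a)\leftarrow v(a)\exp(\mathbf s(a)^\top\mathbf z-\frac12\|\mathbf s(a)\|^2)$ and $V(a)\leftarrow V(a)+\|\mathbf s(a)\|^2$.
> 3. If $\sum_av(a)>2$, abort.
> 4. If $\sum_a(\sqrt{v^+(a)}-\sqrt{\nu(a)})^2\ge1/\mu$, declare the round *interrupted*, skip its remaining steps, and end the phase. Abort if this was phase $N$.

The weights are valid. Atoms with $c=0$ remain active, so $\omega_j>0$, and line 3 ensures $\sum_j\omega_j\le\mu$.

We say the tracker *retains* a collection of atoms if it never aborts and all of them remain active. Retaining $(j,c)$ bounds $c^2$ times the total off-sketch energy of feature $j$, which is the bound we were looking for.

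**Lemma 2 (Independent atoms).** *Let $a_1,\dots,a_n$ be independent uniform atoms. On input $\sum_l\mathbf y^{a_l}$, the tracker retains them with probability at least $1-\delta_0$.*

This is the central step. The danger is that the residuals of several atoms cancel in the adaptively chosen metric, so that the tracker never sees them. The proof runs the tracker on pure noise, where the masses are martingales, and then changes measure. The cost of cancellations in that change of measure is controlled by a single barycenter, which Lemma 1(c) keeps small.

A comparator's coefficients can depend on its entire support, so its atoms are not independent. We repair this by adding $n-k$ independent uniform atoms, the *decoys*, to the input.

For a $k$-subset $B$ and $\mathbf c\in\mathcal C^B$, consider the input $\sum_{j\in B}\mathbf y^{(j,c_j)}$ plus the decoys. Let $p(B,\mathbf c)$ be the probability, over the decoys and the noise, that the tracker fails to retain the atoms $(j,c_j)$, $j\in B$. The family in Theorem 1 is
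$$\mathcal G=\{B:\ p(B,\mathbf c)\le1/8\ \text{ for all }\mathbf c\in\mathcal C^B\}.$$

**Lemma 3 (Decoys).** *A $\chi$-spread support belongs to $\mathcal G$ with probability at least $1-\delta$.*

## 5 The Full Algorithm

The learner cannot observe $X\mathbf w$, so it feeds its own predictions $\hat{\mathbf y}$ to the tracker. Dividing them by a scale $U\approx\|\hat{\mathbf y}-X\mathbf w\|$ hides the discrepancy in the noise. This costs regret linear in $U$, while curvature gives a gain quadratic in $U$.

Let $\mathcal U=\{2,4,\dots,2^{\lceil\log_2(4\sqrt T)\rceil}\}$ and $J=\lceil2\ln(|\mathcal U|(3d\kappa kT)^k/\delta')\rceil$. Define the surrogate loss and the potential
$$f_t(p)=\ell_t'(\hat y_t)(p-\hat y_t)+\frac\sigma4(p-\hat y_t)^2,\qquad \Psi(\theta,A)=\frac1d\sqrt{\frac\epsilon A}\,e^{\theta^2/(2A)}.$$

> **Algorithm 3: The learner**
>
> Run $J$ copies for each $U\in\mathcal U$. Each copy has its own tracker and decoys. It keeps scalars $\theta_j$ and $A_j$ for $j\in[d]$, initially $0$ and $\epsilon$. It also keeps $\mathbf a\in\mathbb R^m$, which is reset to $\mathbf 0$ at the start of each phase. In round $t$:
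>
> 1. Each copy updates its sketch and, writing $\mathbf r=\mathbf r_t$, computes
> $$q_j=\tfrac12\big[\Psi(\theta_j+r_j,A_j+r_j^2)-\Psi(\theta_j-r_j,A_j+r_j^2)\big],\qquad \tilde p_t=\mathbf b_t^\top(\mathbf u_{t-1}[\hat{\mathbf y}]+\mathbf a)+\sum_jq_j .$$
> It proposes $p_t$, the projection of $\tilde p_t$ onto $[-1,1]$. A copy that has aborted proposes $0$.
> 2. Predict $\hat y_t$, the average of the proposals with weights $\exp(-\frac\sigma8\sum_{s<t}f_s(p_s))$. Observe $\ell_t$.
> 3. Each copy gives its tracker the value $\hat y_t/U+\sum_{\text{decoys }a}y_t^a$.
> 4. Each copy whose round was not interrupted sets $\gamma_t=f_t'(p_t)/2$ if $f_t'(p_t)(\tilde p_t-p_t)\ge0$, and $\gamma_t=0$ otherwise. With $\eta=U/\sqrt\Xi$, it updates
> $$\mathbf a\leftarrow\Gamma_t(\mathbf a-\eta\gamma_t\mathbf b_t,\,0),\qquad\theta_j\leftarrow\theta_j-\gamma_tr_j,\qquad A_j\leftarrow A_j+r_j^2 .$$

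Fix $B\in\mathcal G$ and $\mathbf w\in\mathcal K_B$, and let $\mathcal D=\|\hat{\mathbf y}-X\mathbf w\|$. At scale $U$, round $w_j/U$ toward zero to a grid value $c_j$. We call the pairs $(j,c_j)$, $j\in B$, the *atoms of $\mathbf w$*.

**Lemma 4 (Adaptive perturbations).** *For each $U\in\mathcal U$, the probability that $\mathcal D\le U/2$ and no copy of scale $U$ retains the atoms of $\mathbf w$ is at most $e^{-J/2}$.*

**Lemma 5 (One copy).** *If $\mathcal D\le U/2$ and a copy of scale $U$ retains the atoms of $\mathbf w$, then its proposals satisfy*
$$\sum_t\big(f_t(p_t)-f_t(\mathbf w^\top\mathbf x_t)\big)=O(\Xi+U\sqrt\Xi).$$

Together with Assumption 2, these lemmas bound the regret by $O(\Xi+\mathcal D\sqrt\Xi)-\sigma\mathcal D^2/4$, plus the cost of aggregation. Maximizing over $\mathcal D$ gives Theorem 1. The appendices contain all the proofs.

## A Proof of Lemma 1

Write $\mathbf e=\mathbf e_{m+1}$, $F=S^\top H(S)S$ and $\bar F=\bar S^\top\bar H\bar S$. Each $D_j$ only increases, and $H(A)$ is increasing in $D$.

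**Parts (a) and (b).** Let $H'$ be $H(S_{t-1})$ evaluated after line 2. Then $H'\succeq H^{\rm old}$. Block inversion gives
$$\bar H-(H'\oplus0)=\frac{\bar H\mathbf e\mathbf e^\top\bar H}{\mathbf e^\top\bar H\mathbf e}\succeq\bar H\mathbf e\mathbf e^\top\bar H.$$
In the basis $(\mathbf v_i)$, the matrix $\Gamma^\top(I-H(S_t))\Gamma$ is diagonal. Its entries are zero when $\lambda_i=0$, and otherwise equal
$$\frac{\lambda_i-\rho}{\lambda_i}\cdot\frac{\lambda_i-\rho}{1+\lambda_i-\rho}\le\frac{\lambda_i}{1+\lambda_i}.$$
So this matrix is at most $I-\bar H$. It follows that $W\succeq\bar H\mathbf e\mathbf e^\top\bar H$ and $G_t\succeq E_{t-1}+\bar F$.

Expanding the definitions gives $G_t-G_{t-1}=\bar S^\top W\bar S\succeq\mathbf r\mathbf r^\top$. The decomposition of $\mathbf x_t$ follows from $\mathbf x_t=\bar S^\top\mathbf e$. Also $\|\mathbf b\|^2\le\mathbf e^\top(I-\bar H)^2\mathbf e\le\tau$, and $\|\Gamma\|\le1$ by construction. This proves (a).

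For (b), let $\pi_t=\mathbf u_t^\top(I-H(S_t))\mathbf u_t\ge0$. Then $\|\mathbf o_t\|^2=y_t^2+\pi_{t-1}-\pi_t$, which telescopes.

**The rescaling.** We claim that after line 2, with $\bar G=E_{t-1}+\bar F$,
$$D_j\le\epsilon+\bar G_{jj}\le8D_j.\tag{1}$$
By induction, $D_j\le\epsilon+(G_{t-1})_{jj}$ before line 2. Appending a row and increasing $D$ can only increase $\bar G$, and each iteration preserves $D_j\le\epsilon+\bar G_{jj}$. This gives the left inequality.

For the right inequality, put $g_j=\ln(D_j/\epsilon)$ and $\psi_j(\mathbf g)=\ln(1+\bar G_{jj}/\epsilon)$. Since $\bar G\preceq\sum_s\mathbf x_s\mathbf x_s^\top$, we have $\psi_j\in[0,\Lambda_0]$. Multiplying $D$ by a scalar $\lambda\ge1$ multiplies $H(\bar S)$ by at most $\lambda$. Hence $\psi$ is monotone and 1-Lipschitz in the supremum norm.

The iteration is $\mathbf g\leftarrow\max\{\mathbf g,(1-1/\Lambda_0)\psi(\mathbf g)\}$. Its first increment is at most $\Lambda_0$, and successive increments shrink by the factor $1-1/\Lambda_0$. After line 2, the next increment would therefore be at most $1$. Thus $\psi_j\le g_j+2$, which proves (1).

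**Part (c).** By (1), $\sum_i\lambda_i/(1+\lambda_i)=\mathrm{tr}(P\bar F)\le8\mu$. Since $m\ge16\mu$, this forces $\rho\le1$.

The matrix $P^{1/2}(E_t-E_{t-1})P^{1/2}$ is $\rho$ times the projector onto the row space of $\bar SP^{1/2}$. Since $\rho\le2\lambda_i/(1+\lambda_i)$, we get $E_t-E_{t-1}\preceq2\bar F$. By (1), $\epsilon+(E_t)_{jj}\le16D_j$, so
$$(m+1)\rho_t=\sum_j\omega_j\frac{(E_t-E_{t-1})_{jj}}{D_j}\le16\sum_j\omega_j\ln\frac{\epsilon+(E_t)_{jj}}{\epsilon+(E_{t-1})_{jj}}.$$
Summing gives $(m+1)\sum_t\rho_t\le16\mu\Lambda_0$, and hence $\sum_t\rho_t\le1$. Therefore $E_t\preceq\sum_{s\le t}\rho_sP_s^{-1}\preceq P_t^{-1}$. We also have $F_t\preceq P_t^{-1}$ and $D_j\le\epsilon+(G_t)_{jj}$. These three inequalities give (c).

**Part (d).** Let $\Phi=\ln\det(I+SPS^\top)$. We view an update as a change of metric, followed by an insertion and a shrinkage.

- *Change of metric.* By the Cauchy–Binet formula, $\Phi$ is a log-sum-exp function of $\ln D$ and hence convex. Its partial derivatives are $-\omega_jF_{jj}/D_j$. At the start of an update these are at least $-8\omega_j$, by (1) and $F\preceq\bar F$ from the previous update. The total decrease from metric changes is thus at most $8\mu\Lambda_0$.
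- *Insertion.* This increases $\Phi$ by $-\ln(\mathbf e^\top\bar H\mathbf e)=-\ln(1-\tau_t)\ge\tau_t$.
- *Shrinkage.* This decreases $\Phi$ by at most $(m+1)\rho_t$, for a total of at most $16\mu\Lambda_0$.

Initially $\Phi=0$. The eigenvalues of $SPS^\top$ are at most $\mu T/\epsilon$, and $\ln(1+\lambda)\le\frac\lambda{1+\lambda}(1+\ln(1+\lambda))$. So the final value of $\Phi$ is at most $8\mu(1+\ln(1+\mu T/\epsilon))$, and (d) follows. ∎

## B Proof of Lemma 2

The tracker's masses, energies and matrices are functions of $X$ and its observations. Throughout this proof, $\mathbb E$ refers to the *null law*, under which the observations are independent standard Gaussians. Put $\mathbf s(a)=\mathbf 0$ for inactive atoms and for steps that are not executed. Under the null law each $v(a)$ is a martingale.

Every step has $\|\mathbf s(a)\|^2\le1/\mu$. For the first gain, this follows from $c^2\|Y_t\mathbf e_j\|^2\le\kappa^2T=1/\epsilon$. For later gains, an active atom has $\|\mathbf s(a)\|^2\le V(a)/(\mu K)\le1/\mu$. In particular, $V(a)\le K+1$ at all times.

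Let $\mathbf h(a)$ be the concatenation of the vectors $\mathbf s(a)$ so far, so that $\|\mathbf h(a)\|^2=V(a)$. Define
$$Z(a,a')=\mathbf h(a)^\top\mathbf h(a'),\qquad M=\sum_av(a),\qquad\bar{\mathbf h}=\sum_av(a)\mathbf h(a).$$
Let $v^*(a)\le2$ be the largest value of $v(a)$ at the start of an executed step, and let $\Sigma=\sum_av^*(a)$. The maximal inequality for nonnegative martingales gives $\Pr(v^*(a)\ge x)\le1/(|\mathcal A|x)$. Hence
$$\mathbb E\,\Sigma\le1+\ln(2|\mathcal A|)\le\bar K.\tag{2}$$

**Step 1: the total mass and the barycenter barely move.** We show that
$$\mathbb E\big[(M-1)^2+\|\bar{\mathbf h}\|^2\big]\le\zeta:=42\bar K^3/\mu\quad\text{at the end of the run.}\tag{3}$$
Since $\mathbb EM=1$, it suffices to bound the expected growth of
$$M^2+\|\bar{\mathbf h}\|^2=\sum_{a,a'}v(a)v(a')\big(1+Z(a,a')\big),$$
which starts at $1$.

Consider one step, and write $\iota=\mathbf s(a)^\top\mathbf s(a')$. In conditional expectation, $v(a)v(a')$ is multiplied by $e^\iota$. Since $|\iota|\le1$ and $|Z|\le K+1$,
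$$e^\iota(1+Z+\iota)-(1+Z)\le(2+Z)\iota+\bar K\iota^2.$$
Put $\mathbf f(a)=(\sqrt2,\mathbf h(a))\otimes\mathbf s(a)$, so that $\|\mathbf f(a)\|^2\le\bar K\|\mathbf s(a)\|^2$. The conditional expected growth is at most
$$\Big\|\sum_av^+(a)\mathbf f(a)\Big\|^2+\bar K\Big(\sum_av(a)\|\mathbf s(a)\|^2\Big)^2,\tag{4}$$
where $v$ and $\mathbf h$ are taken at the start of the step.

We bound the sum of (4) over all steps along every sample path, using
$$\sum_{\rm steps}\sum_av^*(a)\|\mathbf s(a)\|^2\le\bar K\Sigma.$$
As $M\le2$ at the start of a step, the second term of (4) sums to at most $2\bar K^2\Sigma/\mu$.

For the first term, fix a phase. Let $\mathcal A'$ contain the atoms that are active at the start of its last executed step, and let $\tilde\nu=\nu\mathbf 1_{\mathcal A'}$. Line 4 ensures $\|\sqrt{v^+}-\sqrt\nu\|^2<1/\mu$ at the start of every step of the phase. Applied to the last step, this gives $\|\sqrt\nu-\sqrt{\tilde\nu}\|^2<1/\mu$. Hence $\|\sqrt{v^+}-\sqrt{\tilde\nu}\|^2\le4/\mu$ at the start of every step. Cauchy–Schwarz now yields
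$$\Big\|\sum_a(v^+-\tilde\nu)(a)\,\mathbf f(a)\Big\|^2\le\frac4\mu\sum_a4v^*(a)\bar K\|\mathbf s(a)\|^2.\tag{5}$$
Over the whole run, (5) sums to at most $16\bar K^2\Sigma/\mu$.

It remains to treat $\tilde\nu$, which is constant during the phase. Let $G'=\sum\alpha_i^2Y_t^\top Y_t$, summed over the executed steps of the phase. This is a convex combination of two consecutive matrices $G_t$. The inequality in Lemma 1(c) is affine in $G_t$, so $G'$ also satisfies it.

On $\mathcal A'$, the increment of $Z$ during the phase is $Z'((j,c),(j',c'))=cc'G'_{jj'}$. For any $g:\mathcal A'\to\mathbb R$,
$$g^\top Z'g\le\sum_j\frac{2(\epsilon+G'_{jj})}{\omega_j}\Big(\sum_cc\,g(j,c)\Big)^2\le\frac4\mu\sum_{a\in\mathcal A'}\frac{1/T+Z'(a,a)}{\nu(a)}\,g(a)^2.\tag{6}$$
The second inequality uses Cauchy–Schwarz, $\sum_c\nu(j,c)=2\omega_j/\mu$, and $c^2\epsilon\le1/T$.

The matrix with entries $2+Z(a,a')$ is positive semidefinite and increases over time in the semidefinite order. Let $Z^{\rm end}$ be the value of $Z$ at the end of the phase. Then
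$$\begin{aligned}\sum_{\text{steps of the phase}}\Big\|\sum_a\tilde\nu(a)\mathbf f(a)\Big\|^2&\le\sum_{a,a'\in\mathcal A'}\nu(a)\nu(a')\big(2+Z^{\rm end}(a,a')\big)Z'(a,a')\\&\le\frac{4\bar K}\mu\sum_{a\in\mathcal A'}\nu(a)\Big(\frac1T+Z'(a,a)\Big).\end{aligned}\tag{7}$$
Both inequalities use $\mathrm{tr}(AA')\le\mathrm{tr}(AA'')$ for $A\succeq0$ and $A'\preceq A''$. The second applies this to the diagonal bound (6).

There are at most $T$ phases, and the increments $Z'(a,a)$ sum to at most $K+1$. So (7) sums to at most $4\bar K^2\Sigma/\mu$. Altogether, (4) sums to at most $(2+2\cdot16+2\cdot4)\bar K^2\Sigma/\mu$. With (2), this proves (3).

**Step 2: aborts are rare.** By (3), an abort in line 3 has probability at most $\zeta$.

For line 4, fix an atom. Let $x_i$ be the value of $\min\{v^+(a),2\}$ at the end of phase $i$, or at the end of the run if that comes first. The sequence $(x_i)$ is a supermartingale with $x_0=1/|\mathcal A|$. The function $\phi(x)=x\ln(x/2)-x$ is nonpositive and decreasing on $[0,2]$, and
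$$\phi(y)-\phi(x)-\phi'(x)(y-x)=y\ln(y/x)-y+x\ge(\sqrt y-\sqrt x)^2.$$
The terms $\phi'(x_{i-1})(x_i-x_{i-1})$ have nonnegative expectation. They are taken to be zero once the process reaches $0$. Therefore
$$\mathbb E\sum_i(\sqrt{x_i}-\sqrt{x_{i-1}})^2\le-\phi(x_0)\le\bar K/|\mathcal A|.$$
Now sum over atoms. Each phase ended by line 4 contributes at least $1/\mu$, so the expected number of such phases is at most $\mu\bar K$. Let $\mathcal E$ be the event that the tracker does not abort. By Markov's inequality,
$$\Pr(\mathcal E^c)\le\zeta+\delta_0/4.\tag{8}$$

**Step 3: inactive atoms carry little mass.** The process $\sqrt{v(a)}\,e^{V(a)/8}$ is a martingale, and $v(a)\le2$ on $\mathcal E$. So the final mass $M_-$ of the inactive atoms satisfies
$$\mathbb E[M_-\mathbf 1_{\mathcal E}]\le\sqrt2\sum_a\mathbb E\big[\sqrt{v(a)}\,\mathbf 1\{V(a)>K\}\big]\le\sqrt{2|\mathcal A|}\,e^{-K/8}.\tag{9}$$

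**Step 4: change of measure.** Fix $a_1,\dots,a_n$ and the input $\sum_l\mathbf y^{a_l}$. While these atoms are all active, each observation has conditional mean $\sum_l\mathbf s(a_l)$. On the event that they are retained, the likelihood ratio with respect to the null law is therefore
$$\prod_{l=1}^n\big(|\mathcal A|\,v(a_l)\big)\cdot\exp\Big(-\sum_{l<l'}Z(a_l,a_{l'})\Big).$$
Put $M_+=M-M_->0$ and $\bar{\mathbf h}_+=\sum_av^+(a)\mathbf h(a)$. Average over the atoms, and apply Jensen's inequality to the product distribution $(v^+/M_+)^{\otimes n}$. The probability of retention equals
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{a_1,\dots,a_n}\prod_lv^+(a_l)\,e^{-\sum_{l<l'}Z(a_l,a_{l'})}\Big]\ \ge\ \mathbb E\Big[\mathbf 1_{\mathcal E}\,M_+^n\exp\Big(-\binom n2\frac{\|\bar{\mathbf h}_+\|^2}{M_+^2}\Big)\Big].$$
The quantity multiplying $\mathbf 1_{\mathcal E}$ on the right is at least $1-n(1-M_+)_+-2n^2\|\bar{\mathbf h}_+\|^2$. For $M_+\ge1/2$ this follows from Bernoulli's inequality and $e^{-x}\ge1-x$. For $M_+<1/2$ the lower bound is negative.

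On $\mathcal E$ we have $(1-M_+)_+\le|1-M|+M_-$ and $\|\bar{\mathbf h}_+\|^2\le2\|\bar{\mathbf h}\|^2+4\bar KM_-$. By (3), (8) and (9), the failure probability is at most
$$\zeta+\frac{\delta_0}4+n\sqrt\zeta+4n^2\zeta+9n^2\bar K\sqrt{2|\mathcal A|}\,e^{-K/8}.$$
Our choice of $\mu$ gives $n\sqrt\zeta=\delta_0/8$ and $\zeta+4n^2\zeta\le\delta_0/8$. In the last term, the factor multiplying $e^{-K/8}$ is polynomial in $d,\chi,\Lambda$ and $K$. That term is thus at most $\delta_0/4$ when $c_0$ is large enough. The total is below $\delta_0$. ∎

## C Proof of Lemma 3

Let $\delta_1$ be the probability that the support is outside $\mathcal G$. For each such support $B$, choose $\mathbf c$ with $p(B,\mathbf c)>1/8$. Attaching these coefficients gives a measure of total mass $\delta_1$ on $\mathcal A^k$. Let $f$ be its density with respect to the uniform distribution. By the spread assumption, the marginal density of $f$ on any $b$ coordinates is at most $(\chi Q)^b$.

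In this proof, $\mathbb E$ averages over independent uniform atoms $a_1,\dots,a_n$. For an injection $\pi:[k]\to[n]$, let $f_\pi=f(a_{\pi(1)},\dots,a_{\pi(k)})$. Let $\bar f$ be the average of $f_\pi$ over all injections. This is the density obtained by adding the decoys and shuffling.

Let $\varphi(a_1,\dots,a_n)\in[0,1]$ be the probability that the tracker fails to retain these atoms when given their sum. Shuffling does not change that sum. By Cauchy–Schwarz and Lemma 2,
$$\delta_1/8\le\mathbb E[\bar f\varphi]\le\sqrt{\delta_0\,\mathbb E\bar f^2}.$$

Suppose the ranges of $\pi$ and $\pi'$ share $b$ positions. Integrating out the other positions leaves a product of two marginals. One is at most $(\chi Q)^b$ and the other has mean $\delta_1$, so $\mathbb E[f_\pi f_{\pi'}]\le\delta_1(\chi Q)^b$.

A random range contains $i$ specified positions with probability at most $(k/n)^i$. Expanding $(\chi Q)^b=\sum_i\binom bi(\chi Q-1)^i$ and averaging over the injections gives
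$$\mathbb E\bar f^2\le\delta_1(1+\chi Qk/n)^k\le e\,\delta_1 .$$
Thus $\delta_1\le64e\,\delta_0\le\delta$. ∎

## D Proof of Lemma 4

A copy's *ideal input* is $\sum_{j\in B}\mathbf y^{(j,c_j)}$ plus its decoys. Its actual input differs from this by
$$\frac{\hat{\mathbf y}-X\mathbf w}U+\sum_{j\in B}\Big(\frac{w_j}U-c_j\Big)X\mathbf e_j.\tag{10}$$
Call a step of this copy in round $t$ *early* if the atoms of $\mathbf w$ are all active at its start and $\sum_{s\le t}(\hat y_s-\mathbf w^\top\mathbf x_s)^2\le U^2/4$. The early steps form an initial segment of the copy's run.

Let $\mathbf d$ be the shift in the mean of an observation caused by (10). Both $\mathbf d$ and the property of being early are determined before the step, because $\hat y_t$ is computed before the trackers receive it.

We claim that $\sum_{\rm early}\|\mathbf d\|^2\le1$ along every path. Apply Lemma 1(b) in each phase. The first term of (10) then contributes a total norm of at most $1/2$. The term of index $j$ is bounded in one of two ways.

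- If $c_j\ne0$, then $|w_j/U-c_j|\le\beta|c_j|$. Its norm is at most $\beta\sqrt{V(j,c_j)}\le\beta\sqrt{K+1}=1/(2k)$.
- If $c_j=0$, then $|w_j/U|\le c_{\min}$. Its norm is at most $c_{\min}\sqrt T=1/(2k)$.

The triangle inequality proves the claim.

Define a second law $\mathbb P^\circ$ for the whole interaction. Under it, the $J$ copies of scale $U$ observe the ideal means in their early steps, and every other rule is unchanged. The likelihood ratio of the true law with respect to $\mathbb P^\circ$ is
$$\mathcal L=\exp\sum\big(\mathbf d^\top\boldsymbol\xi-\tfrac12\|\mathbf d\|^2\big),$$
where the sum runs over the early steps of these copies and $\boldsymbol\xi$ is the noise under $\mathbb P^\circ$. The variable $\exp\sum(2\mathbf d^\top\boldsymbol\xi-2\|\mathbf d\|^2)$ has mean one under $\mathbb P^\circ$. The claim therefore gives $\mathbb E^\circ\mathcal L^2\le e^J$.

Let $\mathcal F$ be the event in the lemma. On $\mathcal F$ the distance condition always holds, so each copy's first failure occurs in an early step. Under $\mathbb P^\circ$, the copy agrees up to that step with a run on the ideal input that uses the same decoys and noise. These $J$ ideal runs are independent. Each fails with probability at most $1/8$, because $B\in\mathcal G$. Hence $\mathbb P^\circ(\mathcal F)\le8^{-J}$, and by Cauchy–Schwarz,
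$$\Pr(\mathcal F)\le(e/8)^{J/2}\le e^{-J/2}.\qquad∎$$

## E Proof of Lemma 5

Write $y_t^*=\mathbf w^\top\mathbf x_t$. Since $|f_t'|\le2$ on $[-1,1]$, the interrupted rounds cost at most $4N$ in total. All sums below run over the other rounds.

We have $|\gamma_t|\le1$ and
$$f_t(p_t)-f_t(y_t^*)\le f_t'(p_t)(p_t-y_t^*)\le2\gamma_t(\tilde p_t-y_t^*).$$
The last inequality is immediate when $f_t'(p_t)(\tilde p_t-p_t)\ge0$. Otherwise $p_t$ is the endpoint of $[-1,1]$ that minimizes $p\mapsto f_t'(p_t)p$, so the middle expression is nonpositive.

Let $\mathbf a_t$ be the value of $\mathbf a$ after round $t$, and let $\mathbf a_t^*=\mathbf u_t[X\mathbf w-\hat{\mathbf y}]$. By Lemma 1(a),
$$\tilde p_t-y_t^*=-\tau_ty_t^*+\mathbf b_t^\top(\mathbf a_{t-1}-\mathbf a^*_{t-1})+\sum_j(q_{t,j}-w_jr_{t,j}).$$
We multiply by $\gamma_t$ and bound the three terms.

**First term.** Lemma 1(d), applied to at most $N$ phases, gives $\sum_t\tau_t=O(\Xi)$.

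**Second term.** Both $\mathbf a$ and $\mathbf a^*$ vanish at the start of a phase. Since $\|\Gamma_t\|\le1$,
$$\|\mathbf a_t-\mathbf a_t^*\|^2\le\|\mathbf a_{t-1}-\mathbf a_{t-1}^*-\eta\gamma_t\mathbf b_t\|^2+(y_t^*-\hat y_t)^2.$$
Expanding the square and telescoping within each phase gives
$$\sum_t\gamma_t\mathbf b_t^\top(\mathbf a_{t-1}-\mathbf a^*_{t-1})\le\frac{\mathcal D^2}{2\eta}+\frac\eta2\sum_t\tau_t=O(U\sqrt\Xi).$$

**Third term.** We have $\Psi(\theta,A)=\frac1d\mathbb E\exp(s\theta-s^2(A-\epsilon)/2)$ for $s\sim\mathcal N(0,1/\epsilon)$. Convexity in $\theta$ and the bound $\cosh z\le e^{z^2/2}$ give
$$\Psi(\theta_j-\gamma_tr_j,A_j+r_j^2)\le\Psi(\theta_j,A_j)-\gamma_tq_j.$$
With $\theta_j$ and $A_j$ now denoting final values, it follows that
$$\sum_t\gamma_t(q_{t,j}-w_jr_{t,j})\le\frac1d+w_j\theta_j-\Psi(\theta_j,A_j).$$
Lemma 1(a,b) gives $A_j\le\epsilon+T$ and $|\theta_j|\le T$. If $w_j\theta_j>\Psi(\theta_j,A_j)$, then $\Psi(\theta_j,A_j)\le\kappa T$, which forces $\theta_j^2=O(A_j\Lambda)$. In either case the right side is at most $1/d+O(|w_j|\sqrt{A_j\Lambda})$.

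Finally, we use retention. In a round that is not interrupted, the squared gains sum to $1$, and $r_{t,j}^2\le\|Y_t\mathbf e_j\|^2$. So $c_j^2\sum_tr_{t,j}^2\le V(j,c_j)\le K$ for $j\in B$. If $c_j\ne0$, then $|w_j|\le2U|c_j|$. If $c_j=0$, then $w_j^2T\le U^2$. Since $w_j^2\epsilon\le1$, both cases give $w_j^2A_j=O(U^2K)$. The third term is therefore at most $1+O(kU\sqrt{K\Lambda})=O(U\sqrt\Xi)$. ∎

## F Proof of Theorem 1

The first property is Lemma 3.

**Regret against a fixed comparator.** On $[-1,1]$ we have $|f_t'|\le2$ and $f_t''=\sigma/2$, so $e^{-\sigma f_t/8}$ is concave. Since $f_t(\hat y_t)=0$, Jensen's inequality shows that the sum of the aggregation weights never increases. Every copy therefore satisfies
$$\sum_tf_t(p_t)\ge-\frac8\sigma\ln(J|\mathcal U|).$$
By Assumption 2,
$$R_T(\mathbf w)\le-\sum_tf_t(\mathbf w^\top\mathbf x_t)-\frac\sigma4\mathcal D^2.$$

Fix $B\in\mathcal G$ and $\mathbf w\in\mathcal K_B$. With probability at least $1-|\mathcal U|e^{-J/2}$, none of the events in Lemma 4 occurs. Since $\mathcal D\le2\sqrt T$, there is a smallest $U\in\mathcal U$ with $U\ge2\mathcal D$, and it satisfies $U\le2+4\mathcal D$. Some copy of that scale retains the atoms of $\mathbf w$. Applying Lemma 5 to this copy,
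$$R_T(\mathbf w)\le O(\Xi+\mathcal D\sqrt\Xi)-\frac\sigma4\mathcal D^2+\frac8\sigma\ln(J|\mathcal U|)=O\Big(\frac{\Xi+\ln(1/\delta')}\sigma\Big).$$

**All comparators at once.** For each $B\in\mathcal G$, choose a maximal $1/(kT)$-separated subset of $\mathcal K_B$ in the supremum norm. These sets contain at most $(3d\kappa kT)^k$ points in total. Moving a comparator to its nearest such point changes the regret by at most $1$. A union bound and the choice of $J$ give the second property. Undoing the normalization replaces $1/\sigma$ by $L^2/\sigma$.

**Resources.** A copy stores $O(d(m+Q)+m^2+n)$ numbers. A sketch update takes $O(dm^2\Lambda\ln(e\Lambda))+\mathrm{poly}(m)$ operations. A round has $O(\mu K\Lambda)$ tracker steps, each costing $O(d(m+Q))$. There are $J|\mathcal U|$ copies. Every factor other than $d$ is polynomial in $k,\chi,\Lambda,1/\delta$ and $\ln(1/\delta')$, which completes the proof. ∎
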